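\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\begin{center}
{\large Optimal Estimation of the Tail Index under Arbitrary Right Censorship:\\
An Approach Based on Nelson-Aalen Integrals and Potential Theory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent Tail index estimators for right-censored Pareto-type data are usually justified by assuming that the censoring variable is Pareto-type too, so that a proportion $p>0$ of the extremes is uncensored. We drop every assumption on the censoring distribution, which may be light-tailed, discrete or bounded, and determine how accurately the tail index can be estimated. Our model consists of the tails that are absolutely convergent superpositions of powers, with a gap $r$ after the leading one. It contains the Burr, Fr\'echet, GPD, GEV and Student tails. For every censoring distribution, the minimax risk equals $e^{-\En}$ up to powers of $\log n$, where $\En$ is obtained from the least superharmonic majorant of the logarithm of the bias-to-noise ratio. A single estimator, built from weighted Nelson-Aalen integrals, attains this risk without knowing the censoring distribution or $r$. We evaluate $\En$ with its exact leading constant in the main cases. For instance, if follow-up ends at a fixed level $x_G$, so that no extreme is ever observed, then $\En\sim2(\pi^{-1}r\log x_G\log n)^{1/2}$. The whole tail can be extrapolated with the same accuracy.\medskip

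\noindent\textbf{Keywords and phrases:} Extreme value index; Minimax risk; Random censoring.

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N02; 62C20; 31A15.

\section{\textbf{Introduction}}

\noindent Large insurance losses are cut off by policy limits, and long survival times by the end of a study. Censoring therefore removes the observations that matter most for tail estimation. Let $X_1,\dots,X_n$ and $C_1,\dots,C_n$ be two independent samples with cumulative distribution functions (cdf's) $F$ and $G$. We observe $Z_i:=\min(X_i,C_i)$ and $\delta_i:=\I_{\{X_i\le C_i\}}$. The order statistics of the $Z_i$ are $Z_{i:n}$, and their concomitant indicators are $\delta_{[i:n]}$. The tail $\overline F:=1-F$ is regularly varying with index $-1/\gamma_1$, and the aim is to estimate $\gamma_1>0$.

The existing theory takes $\overline G$ regularly varying with index $-1/\gamma_2$. The limiting proportion of uncensored extremes is then $p=\gamma_2/(\gamma_1+\gamma_2)$. Beirlant et al.\ (2007) and Einmahl et al.\ (2008) adapted Hill's estimator to this setting. Worms and Worms (2014), Beirlant et al.\ (2019) and Meraghni et al.\ (2025) studied Kaplan-Meier and Nelson-Aalen integrals, whose basic versions have a Gaussian theory for $p>1/2$. Necir et al.\ (2025), the starting point of the present paper, weight these integrals by a power of the survival function, governed by a parameter $\beta$, in order to reach every $0<p<1$; see also Necir et al.\ (2026). Their limit theorem uses the $k$ largest observations and requires the bias-to-noise ratio $\sqrt kA_1$ to stay bounded, where $A_1$ is the second-order function of $F$ at the threshold. The asymptotic bias is proportional to $\beta/(\beta-p\tau_1)$, where $\tau_1\le0$ is the second-order parameter, so no choice of $\beta$ removes it. Beirlant et al.\ (2016, 2018) correct the leading bias term of censored tail estimators.

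Two questions lie behind this work. Which weight is best for a given censoring mechanism? And what accuracy is attainable when censoring is strong, including the case $p=0$ of light-tailed or bounded censoring? We answer both, up to logarithmic factors, for all $G$ at once.

\subsection*{The model}
We keep the observations above a given level and take that level as the unit. Conditionally on their number, again written $n$, they form a censored sample with $X>1$ and $C>1$. From now on $G$ is \emph{any} distribution on $(1,\infty]$, and $S(y):=\mathbf P(\log C\ge y)$. For $a,r,L>0$, let $\mathcal F=\mathcal F(a,r,L)$ be the set of cdf's $F$ for which $\log X$ has a hazard rate of the form
\begin{equation}\label{model}
\lambda(y)=\alpha+\int_{[r,\infty)}e^{-uy}\mu(du),\quad y\ge0,\qquad \alpha:=\frac1{\gamma_1}\in[a/2,a],\quad\|\mu\|\le L.
\end{equation}
Here $\mu$ is an unknown signed measure and $\|\mu\|$ is its total variation. We write $\Lambda(y):=-\log\overline F(e^y)$. If $\mu$ has an atom at $r$, then $\tau_1=-r\gamma_1$. Nothing is assumed about the number or the spacing of the other exponents, so there is no third-order condition. By Proposition \ref{member}, a representation (\ref{model}) holds above a suitable level whenever
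\begin{equation}\label{expansion}
\overline F(x)=cx^{-1/\gamma_1}\Big(1+\int_{[r,\infty)}x^{-u}\nu(du)\Big)\quad\text{for large }x,
\end{equation}
with an absolutely convergent integral. This covers the Burr, Fr\'echet, Student and heavy-tailed GPD and GEV distributions, as well as their finite mixtures.

\subsection*{The exponent}
Put
\[
k_n(y):=ne^{-ay}S(y),\qquad\varphi_n(y):=\tfrac12\log k_n(y)-ry,\qquad y>0.
\]
When $\alpha=a$, the expected number of observations above $e^y$ is of order $k_n(y)$, and the bias at that threshold is of order $e^{-ry}$. Thus $\varphi_n$ is the logarithm of the ratio $\sqrt kA_1$. The usual balance between bias and variance gives an error of order
\begin{equation}\label{balance}
\exp\Big(-\inf_{y>0}\{ry+\varphi_n(y)_+\}\Big).
\end{equation}
Let $\HH:=\{z\in\mathbb C:\Re z>0\}$. A \emph{majorant} of a function $\phi$ on $(0,\infty)$ is a nonnegative superharmonic function $v$ on $\HH$ such that $v\ge\phi$ on $(0,\infty)$. Let $\phi^\sharp(y)$ be the infimum of $v(y)$ over all majorants. Our main result is that the optimal error is obtained by replacing the positive part in (\ref{balance}) with $\varphi_n^\sharp$. That is, it is $e^{-\En}$, where
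\begin{equation}\label{En}
\En:=\inf_{y>0}\{ry+\varphi_n^\sharp(y)\}.
\end{equation}

\subsection*{The estimator}
Let $Y_n(y):=\sum_i\I_{\{\log Z_i\ge y\}}$ be the number at risk, and let $\Lambda_n$ be the Nelson-Aalen estimator of $\Lambda$. A weight function $K$ gives the following estimator of $\alpha$:
\begin{equation}\label{linear}
\frac{\int K\,d\Lambda_n}{\int K(y)\,dy},\qquad\text{where}\quad\int K\,d\Lambda_n=\sum_{i=1}^n\frac{\delta_{[n-i+1:n]}}{i}K(\log Z_{n-i+1:n}).
\end{equation}
The adapted Hill estimator corresponds to $K=Y_n$ above a threshold. The estimators of Necir et al.\ (2025) correspond, to first order, to exponential weights above a threshold. Our weight changes sign, and it is chosen from the numbers at risk.

Write $\ell:=\log n$ and $\eta:=1/\ell$. Let $s\in[\eta,\ell]$ be a trial value of $r$, and put $w(y):=\sqrt{Y_n(y)}\,e^{-sy}$. For a finite set $T\subset(\eta,\infty)$, define
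\[
B_T(z):=\prod_{t\in T}\frac{z-t}{z+t},\qquad
\Pi(T):=\prod_{t\in T}w(t)\prod_{t,t'\in T,\ t<t'}\frac{t'-t}{t'+t}.
\]
Start from $T=\emptyset$. As long as inserting a rational point or deleting a point more than doubles $\Pi$, make the first such move in a fixed enumeration. The search stops (Proposition \ref{nodes}), and we call the points of the final set the \emph{nodes}. Since $w$ is left-continuous, they satisfy
\begin{equation}\label{local}
w(y)|B_T(y)|\le2\quad(y>\eta),\qquad\qquad w(t)|B_{T\setminus\{t\}}(t)|\ge\tfrac12\quad(t\in T).
\end{equation}
Let $\widehat\alpha_s$ be the estimator (\ref{linear}) with weight
\[
K_s(y):=\frac{\ell e^{sy}}{y}\sum_{t\in T}\frac{\I_{\{te^{-\eta}<y\le t\}}}{B_T'(t)}.
\]
We shall see that $\int K_s>0$ when $T\neq\emptyset$. Let $I_s$ be the closed interval with centre $\widehat\alpha_s$ and radius $\ell^5/\int K_s$, and put $I_s:=\mathbb R$ when $T=\emptyset$. Now let $s$ increase through the grid $\{\eta e^{j\eta}:j=0,1,\dots\}\cap[\eta,\ell]$. Intersect $[\eta,\ell]$ with the successive intervals $I_s$, stopping at the end of the grid or just before the intersection becomes empty. Our estimator $\widehat\gamma_1$ is the reciprocal of the midpoint of the resulting interval. It does not depend on $G$, $a$, $r$ or $L$.

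\subsection*{Related work}
For complete data, Hall and Welsh (1984), Drees (2001) and Carpentier and Kim (2015) give minimax and adaptive bounds when only the size of the departure from a Pareto tail is restricted. The minimax rate is then (\ref{balance}). Our class is smaller, and its rate is faster. Zhou (2026) computes the local cost of removing finitely many power terms. Escobar-Bach and Van Keilegom (2019) extrapolate beyond the end of follow-up, with a bias that vanishes as the follow-up grows.

The closest analytic results are deterministic. Brown and Grabovsky (2024) find an arcsine exponent for extrapolating a completely monotone function known in $L^2$ of an interval. Their exponent is the function $\omega_b$ of Proposition \ref{explicit}. Batenkov et al.\ (2019) extrapolate entire functions observed through super-exponentially decaying windows. In our problem the noise profile is an arbitrary unknown monotone function, and the target is a limit at infinity.

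Several tools are borrowed. The nodes are a variant of weighted Fekete points (Saff and Totik, 1997) in which the number of points is also optimized. Tanaka and Sugihara (2019) choose interpolation nodes by minimizing a similar energy. Polyanskiy and Wu (2019) use complex analysis to compute minimax rates for other linear functionals. Intersecting confidence intervals is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997).\medskip

Section \ref{sec2} states the results, and Section \ref{sec3} applies them to particular censoring schemes. The proofs are in Section \ref{sec4}. They rely on five propositions collected in Section \ref{app}.

\section{\textbf{Main results}}\label{sec2}

\noindent For an estimator $\widetilde\gamma$, let $R_n(\widetilde\gamma):=\sup_{F\in\mathcal F}\{\mathbf E(\widetilde\gamma-\gamma_1)^2\}^{1/2}$.

\begin{theorem}\label{th1}
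There are positive constants $n_0,c_1,c_2$, depending only on $(a,r,L)$, such that for every $n\ge n_0$ and every censoring distribution $G$,
\[
c_1(\log n)^{-6}e^{-\En}\le\inf_{\widetilde\gamma}R_n(\widetilde\gamma)\le R_n(\widehat\gamma_1)\le c_2(\log n)^{9}e^{-\En}.
\]
The infimum is over all estimators, including those that use $G$, $a$, $r$ and $L$.
\end{theorem}

\noindent The next theorem evaluates $\En$. For $1\le\kappa<\infty$, put
\[
b_\kappa:=\Big(\frac2\pi\int_0^{\pi/2}\sin^\kappa\theta\,d\theta\Big)^{1/\kappa},\qquad d_\kappa:=\frac{\kappa b_\kappa}{\kappa+1},
\]
and put $d_\infty:=1$.

\begin{theorem}\label{th2}
$(i)$ For every $G$ and $n$, with $M_n:=\sup_{y>0}y\,\varphi_n(y)_+$,
\[
\sqrt{8/\pi}\,\sqrt{rM_n}\le\En\le2\sqrt{rM_n}.
\]

\noindent$(ii)$ Let $y_n:=\sup\{y:nS(y)\ge1\}$. Assume that $y_n=o(\log n)$ and that, for some $\kappa\in[1,\infty]$, we have $-\log S(uy_n)/\log n\to u^\kappa$ for all $0<u<1$, where $u^\infty:=0$. Then
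\[
\En\sim2\sqrt{\pi^{-1}d_\kappa\,r\,y_n\log n}.
\]

\noindent$(iii)$ Assume that $-\log S(y)/y\to1/\gamma_2\in[0,\infty)$, and put $p:=a/(a+1/\gamma_2)$ and $\tau_1:=-r/a$. Then
\[
\En\sim\frac{\log n}{\pi}\arccos\frac1{1+2p|\tau_1|}.
\]
\end{theorem}

\noindent The same exponent governs tail probabilities at all levels, including those beyond the support of $G$. Define
\[
d(F^*,F):=\sup_{x\ge1}\frac{|\log\overline{F^*}(x)-\log\overline F(x)|}{1+\log x}.
\]
Let $\mathcal C_n$ be the set of those $F^*\in\mathcal F$ whose cumulative hazard $\Lambda^*$ satisfies
\begin{equation}\label{band}
\sqrt{Y_n(y)}\,|\Lambda_n(y)-\Lambda^*(y)|\le\ell^2\quad\text{for all }0\le y\le\ell^2.
\end{equation}

\begin{theorem}\label{th3}
There are $n_0$ and $c_3$, depending only on $(a,r,L)$, such that the following holds for every $n\ge n_0$ and every $G$. For each $F\in\mathcal F$, with probability at least $1-n^{-2}$,
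\[
F\in\mathcal C_n\quad\text{and}\quad\sup_{F^*\in\mathcal C_n}d(F^*,F)\le c_3(\log n)^{11}e^{-\En}.
\]
Conversely, for each estimator $\widetilde F$ there is an $F\in\mathcal F$ under which $d(\widetilde F,F)\ge\frac12(\log n)^{-6}e^{-\En}$ with probability at least $1/4$.
\end{theorem}

\begin{remark}
For any fixed $G$, Theorem \ref{th2}$(i)$ shows that $\En$ is at least of order $\sqrt{\log n}$. The logarithmic factors are therefore of lower order: $-\log\inf R_n\sim\En$. In particular, $\widehat\gamma_1$ converges faster than every negative power of $\log n$, whatever $G$ is.
\end{remark}

\begin{remark}
By (\ref{local}), every node satisfies $w(t)\ge1/2$, and $w$ is the empirical bias-to-noise ratio. So the estimator works entirely with thresholds at which this ratio is at least of order one. The condition $\sqrt kA_1=O(1)$ excludes all but the highest of them.
\end{remark}

\begin{remark}
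The constants in Theorems \ref{th1} and \ref{th3} do not depend on $G$, so $G$ may vary with $n$. The proofs also hold unchanged for independent $C_i$ with different distributions, on setting $S(y):=n^{-1}\sum_i\mathbf P(\log C_i\ge y)$. This includes deterministic policy limits that differ between contracts.
\end{remark}

\section{\textbf{Examples}}\label{sec3}

\noindent The hypothesis of Theorem \ref{th2}$(ii)$ holds with $\kappa=2$ for lognormal censoring. It holds with $\kappa=\infty$ for exponential and Weibull censoring, and for every $G$ with a finite right endpoint $x_G$. The table gives asymptotic equivalents of the exponent in (\ref{balance}) and of the optimal exponent.
\begin{center}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lcc}
\hline
Censoring & Exponent in (\ref{balance}) & $\En$\\ \hline
Endpoint $x_G<\infty$ & $r\log x_G$ & $2\sqrt{\pi^{-1}r\log x_G\log n}$\\
Exponential & $r\log\log n$ & $2\sqrt{\pi^{-1}r\log n\log\log n}$\\
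Standard lognormal & $r\sqrt{2\log n}$ & $\sqrt{8r/(3\pi)}\,(\log n)^{3/4}$\\
Pareto-type & $\dfrac{p|\tau_1|}{1+2p|\tau_1|}\log n$ & $\dfrac{\log n}\pi\arccos\dfrac1{1+2p|\tau_1|}$\\[6pt] \hline
\end{tabular}
\end{center}
\medskip

In the first row the error (\ref{balance}) does not tend to zero, whereas the optimal error does. To first order, $\En$ depends on the design only through the product $\log x_G\log n$. On this scale, following $n$ subjects up to level $x^2$ is worth as much as following $n^2$ subjects up to level $x$.

In the last row, let $p\downarrow0$. The coefficient of $\log n$ in (\ref{balance}) behaves like $p|\tau_1|$, while the optimal one behaves like $(2/\pi)\sqrt{p|\tau_1|}$. The relative gain in the exponent thus grows without bound as censoring becomes stronger.

\section{\textbf{Proofs}}\label{sec4}

\noindent The symbol $\lesssim$ denotes an inequality up to a factor depending only on $(a,r,L)$. In the proofs of Theorems \ref{th1} and \ref{th3}, $n$ exceeds a bound depending only on $(a,r,L)$. The function $\varphi_n$ is nonincreasing, and the constant $\ell/2$ is one of its majorants. Hence $0\le\En\le\ell/2$.

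We write $B=B_T$, denote the points of $T$ by $t_1<\dots<t_N$, and put $\Sigma:=\sum_jt_j$. The function $B$ has modulus one on the imaginary axis and increases on $(t_N,\infty)$. Moreover,
\begin{equation}\label{circle}
|B(z)|\ge B(|z|)\quad\text{if }|z|>t_N,\qquad\qquad|B(z)|\ge1/3\quad\text{if }|z|\ge2\Sigma.
\end{equation}
The first bound is the triangle inequality. The second follows from it, because $q\mapsto\log\frac{1+q}{1-q}$ is convex and vanishes at $0$, hence is superadditive.

\subsection{Proof of Theorem \ref{th1}: the upper bound}\label{upper}
Fix $F\in\mathcal F$ and work on the event $\Omega_n$ of Proposition \ref{event}. For a nonempty set of nodes, put
\[
D(x):=\sum_{j=1}^N\frac{e^{xt_j}}{B'(t_j)}.
\]
The substitution $y=t_je^{-\xi}$ in the $j$th term of $K_s$ gives
\begin{equation}\label{laplace}
\int K_s(y)e^{-uy}dy=\ell\int_0^\eta D\big((s-u)e^{-\xi}\big)d\xi.
\end{equation}
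By Proposition \ref{propD}, it follows that $\int K_s\ge D(se^{-\eta})>0$. Also $B'(t)=B_{T\setminus\{t\}}(t)/(2t)$ at a node $t$, so (\ref{local}) yields
\begin{equation}\label{deriv}
1/|B'(t_j)|\le4t_jw(t_j).
\end{equation}

\smallskip\noindent\emph{Step 1: coverage.} Let $s\in[\eta,r]$, and let $F^*\in\mathcal C_n$ have parameters $\alpha^*,\mu^*$. We claim that $\alpha^*\in I_s$. We may assume that $T\ne\emptyset$. Then
\[
(\widehat\alpha_s-\alpha^*)\int K_s=\int K_s\,d(\Lambda_n-\Lambda^*)+\iint K_s(y)e^{-uy}dy\,\mu^*(du).
\]
Since $u\ge s$ in the last term, (\ref{laplace}) and Propositions \ref{nodes} and \ref{propD} bound its modulus by $4L\Sigma\le8L\ell^3$.

On $[t_je^{-\eta},t_j]$, the function $\ell e^{sy}/y$ is positive, convex and at most $2\ell e^{st_j}/t_j$. On the same interval $|\Lambda_n-\Lambda^*|\le\ell^2/\sqrt{Y_n(t_j)}$, by (\ref{band}) and $t_j\le\ell^2$. Integration by parts gives
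\[
\Big|\int_{(t_je^{-\eta},t_j]}\frac{\ell e^{sy}}y\,d(\Lambda_n-\Lambda^*)\Big|\le\frac{8\ell^3}{t_jw(t_j)}.
\]
By (\ref{deriv}), each node therefore contributes at most $32\ell^3$ to the first term. As $N\lesssim\ell\log\ell$, the two terms together are at most $\ell^5$. This proves the claim.

\smallskip\noindent\emph{Step 2: the nodes produce a majorant.} Let $s\in[re^{-\eta},r]$, and consider
\[
v(z):=-\log|B(z)|+\log\big(4e^{L/(2r)}\ell\big)+\frac\ell2\min\{1,\Re(\eta/z)\}.
\]
This function is nonnegative and superharmonic on $\HH$. For $y\le\eta$ we have $v(y)\ge\ell/2\ge\varphi_n(y)$. Let $y>\eta$. Since $\Lambda(y)\le ay+L/r$, we have $k_n(y)\le e^{L/r}\mathbf EY_n(y)$. If $\mathbf EY_n(y)<\ell^2$, then $e^{\varphi_n(y)}\le e^{L/(2r)}\ell$. Otherwise $Y_n(y)\ge\mathbf EY_n(y)/4$, and (\ref{local}) gives
\[
e^{\varphi_n(y)}\le2e^{L/(2r)}w(y)\le4e^{L/(2r)}/|B(y)|.
\]
Hence $v$ is a majorant of $\varphi_n$, and $\En\le ry+v(y)$ for all $y>0$. If $T=\emptyset$, the choice $y=1$ gives $e^{\En}\lesssim\ell$. If $T\ne\emptyset$, we apply the inequality at $\max(y,1)$ and use the monotonicity of $B$ to get
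\begin{equation}\label{key}
e^{-ry}B(y)\lesssim\ell e^{-\En}\quad\text{for all }y>t_N.
\end{equation}

\smallskip\noindent\emph{Step 3: length.} Keep $s\in[re^{-\eta},r]$, assume that $T\ne\emptyset$, and put $x:=se^{-\eta}$. Let $y$ be the point given by Proposition \ref{propD}$(ii)$. Since $t_N\le\ell/s$ and $\Sigma\le2\ell^2/s$, we have $\eta<y\le3\ell/r$. In particular $ry-6\le xy\le3\ell$. By (\ref{key}),
\[
\int K_s\ge D(x)\gtrsim\ell^{-2}\frac{e^{ry}}{B(y)}\gtrsim\ell^{-3}e^{\En}.
\]
Consequently
\begin{equation}\label{length}
\operatorname{length}\big(I_s\cap[\eta,\ell]\big)\lesssim\ell^8e^{-\En}.
\end{equation}
This also holds if $T=\emptyset$, because then $e^{\En}\lesssim\ell$.

\smallskip\noindent\emph{Step 4: conclusion.} Let $s$ be the largest grid point not exceeding $r$, so that $s\ge re^{-\eta}$. On $\Omega_n$ we have $F\in\mathcal C_n$. By Step 1, $\alpha$ lies in $[\eta,\ell]$ and in all the intervals up to $I_s$. Hence $1/\widehat\gamma_1$ and $\alpha$ both lie in $I_s\cap[\eta,\ell]$. Since $\widehat\gamma_1\le\ell$ and $\gamma_1\le2/a$, (\ref{length}) gives $|\widehat\gamma_1-\gamma_1|\lesssim\ell^9e^{-\En}$. Outside $\Omega_n$ the error is at most $\ell$, which adds at most $\ell/n\le\ell e^{-\En}$ to the risk.\qed

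\subsection{Proof of Theorem \ref{th1}: the lower bound}\label{lower}
We turn a nearly optimal majorant into a rational function, and the rational function into a member of $\mathcal F$ that cannot be distinguished from a Pareto law.

\smallskip\noindent\emph{Step 1: a measure.} Choose a majorant $v$ of $\varphi_n$ and a point $y_0$ with $ry_0+v(y_0)\le\En+1$. If $y_0<1$, replace $v(z)$ by $v(y_0z)$ and $y_0$ by $1$. The new function is a majorant because $\varphi_n$ is nonincreasing. After also replacing $v$ by $\min(v,\ell/2)$, we have
\begin{equation}\label{y0}
v\le\ell/2,\qquad1\le y_0\le\ell/r,\qquad ry_0+v(y_0)\le\En+1+r.
\end{equation}
We use the classical theorem on balayage (Armitage and Gardiner, 2001, Chapter 5). For a nonnegative superharmonic $v$ on $\HH$ and a compact interval $J\subset(0,\infty)$, it provides a finite positive measure $\sigma$ on $J$ whose Green potential
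\[
V(z):=\int\log\Big|\frac{z+t}{z-t}\Big|\,\sigma(dt)
\]
satisfies $V\le v$ on $\HH$ and $V=v$ on $J$ outside a polar, hence Lebesgue null, set. Take $J=[1/n,y_0]$.

For $z=y>0$ the kernel equals $g(|\log(y/t)|)$, where $g(\xi):=\log\coth(\xi/2)$. The function $g$ is decreasing and is its own inverse. It satisfies $g(1)>1/2$, and $g(\xi)\le3e^{-\xi}$ for $\xi\ge1$. Integrating $V\le\ell/2$ against $dy/y$ over $[1/(en),y_0]$ gives $\sigma(J)\lesssim\ell^2$.

Let $\widetilde\sigma$ be the image of $\sigma(dt)\,\ell\,d\xi$, $0\le\xi\le\eta$, under $(t,\xi)\mapsto te^\xi$. It is carried by $[1/n,y_0e^\eta]$, and its density with respect to $dt/t$ is at most $\ell\sigma(J)\lesssim\ell^3$. Its potential is $\widetilde V(y)=\ell\int_0^\eta V(ye^{-\xi})d\xi$. Put $R:=y_0e^{2\eta}$. Since $\varphi_n$ is nonincreasing and $V$ is nonincreasing on $[y_0,\infty)$,
\begin{equation}\label{Vtilde}
\widetilde V\ge\varphi_n\ \text{ on }[2/n,y_0],\qquad\widetilde V(R)\le v(y_0).
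\end{equation}

\smallskip\noindent\emph{Step 2: discretization.} Let $N:=\lfloor\sigma(J)\rfloor\lesssim\ell^2$. For $1\le j\le N$, let $t_j$ be the smallest point with $\widetilde\sigma(0,t_j]=j$. In this subsection $T:=\{t_1,\dots,t_N\}$, which may be empty, and $B:=B_T$. For every interval $I$, the numbers $\#(T\cap I)$ and $\widetilde\sigma(I)$ differ by at most one. The set $I(y,u):=\{t:g(|\log(y/t)|)>u\}$ is an interval of logarithmic length $2g(u)$, and
\[
\widetilde V(y)+\log|B(y)|=\int_0^\infty\big\{\widetilde\sigma(I(y,u))-\#(T\cap I(y,u))\big\}du.
\]
The integrand is at most $\min\{1,2\ell\sigma(J)g(u)\}$, so the integral is at most $3\log\ell+O(1)$. For $y=R$, the integrand is at least $-1$, and it vanishes when $u>g(\eta)$. Note that $g(\eta)\le\log(3\ell)$ and $r(R-y_0)\lesssim1$. Together with (\ref{y0}) and (\ref{Vtilde}), these facts give
\begin{equation}\label{Bbounds}
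|B|e^{\varphi_n}\lesssim\ell^3\ \text{ on }[2/n,y_0],\qquad e^{rR}/B(R)\lesssim\ell e^{\En}.
\end{equation}

\smallskip\noindent\emph{Step 3: the alternative.} Interpolate $e^{rz}$ on $T$ by the rational function
\[
f(z):=B(z)\sum_{j=1}^N\frac{e^{rt_j}}{B'(t_j)(z-t_j)}.
\]
For $x\ge R$, $\Re z\ge0$ and $|z|\ne x$, the residue theorem gives Hermite's formula
\[
e^{rz}\I_{\{|z|<x\}}-f(z)=\frac{B(z)}{2\pi i}\oint_{|\zeta|=x}\frac{e^{r\zeta}\,d\zeta}{B(\zeta)(\zeta-z)}.
\]
By (\ref{circle}), it follows that
\begin{equation}\label{hermite}
\big|e^{rz}\I_{\{|z|<x\}}-f(z)\big|\le2\ell\,|B(z)|\frac{e^{rx}}{B(x)}\quad\text{if }|z|\notin(xe^{-\eta},xe^\eta).
\end{equation}
At each point of the imaginary axis, (\ref{hermite}) applies with $x=R$ or with $x=Re^{2\eta}$. Hence $m:=\sup_{\theta\in\mathbb R}|f(i\theta)|\lesssim\ell^2e^{\En}$.

The function $f$ vanishes at infinity, and its only possible poles are simple ones at the points $-t_j$. Thus $f(z)=\int_0^\infty e^{-uz}\psi(u)du$, where $\psi$ is a real linear combination of the functions $e^{-t_ju}$. Hardy's inequality (Duren, 1970, Chapter 11) states that if the Laplace transform $\Phi$ of a function $\phi$ belongs to the Hardy space $H^1(\HH)$, then $\int_0^\infty|\phi(u)|u^{-1}du$ is at most an absolute constant times $\int|\Phi(i\theta)|d\theta$. We apply it to $\phi(u)=u\psi(u)$ and $\Phi=-f'$.

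The real and imaginary parts of $f(i\theta)$ are rational in $\theta$, of degree at most $2N$. Unless constant, each takes any value at most $2N$ times, so each has total variation at most $4Nm$. Therefore
\[
\|\psi\|_1\lesssim\int|f'(i\theta)|d\theta\le8Nm\lesssim\ell^4e^{\En}.
\]
Put
\[
\varepsilon:=\ell^{-6}e^{-\En},\qquad h(y):=\varepsilon\{1-e^{-ry}f(y)\}.
\]
Let $F_0$ and $F_1$ correspond to the hazard rates $\lambda_0:=a$ and $\lambda_1:=a-h$. Since $\varepsilon(1+\|\psi\|_1)\lesssim\ell^{-2}$, we have $\lambda_1\ge a/2$, and both cdf's belong to $\mathcal F$. Their values of $\alpha$ are $a$ and $a-\varepsilon$.

\smallskip\noindent\emph{Step 4: the two samples are indistinguishable.} The Kullback-Leibler divergence between the laws of the two censored samples is
\[
\int_0^\infty k_n\Big\{a\log\frac a{\lambda_1}-a+\lambda_1\Big\}dy\le\frac2a\int_0^\infty k_nh^2\,dy.
\]
Note that $\sqrt{k_n(y_0)}=e^{ry_0+\varphi_n(y_0)}\lesssim e^{\En}$ by (\ref{y0}). We split the last integral into four parts.

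\begin{itemize}
\item On $(0,2/n)$, we have $k_n\le n$ and $|h|\lesssim\ell^{-2}$. This part is $\lesssim\ell^{-4}$.
\item On $[2/n,y_0]$, apply (\ref{hermite}) with $x=R$, and then (\ref{Bbounds}). This gives $\sqrt{k_n}\,|h|\lesssim\varepsilon\ell^5e^{\En}=\ell^{-1}$. As $y_0\le\ell/r$, this part is $\lesssim\ell^{-1}$.
\item For $y\in[y_0,\ell/r]$, apply (\ref{hermite}) with $x=ye^{2\eta}$. Each $t_j$ is at most $ye^\eta$, so $|\log(y/t_j)|\le\log(x/t_j)$ and $|B(y)|\le B(x)$. Hence $|h(y)|\lesssim\ell\varepsilon$. As $k_n(y)\le k_n(y_0)$, this part is $\lesssim\ell^{-9}$.
\item For $y>\ell/r$, we have $|h(y)|\le\varepsilon+e^{-ry}$ and $k_n(y)\le\min\{n,k_n(y_0)e^{-a(y-y_0)}\}$. This part is $\lesssim\ell^{-12}+n^{-1}$.
\end{itemize}

The divergence is thus $\lesssim1/\ell$. By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$. The two tail indices differ by at least $\varepsilon/a^2$. So any estimator errs by at least $\varepsilon/(2a^2)$ with probability at least $1/4$ under $F_0$ or under $F_1$.\qed

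\subsection{Proof of Theorem \ref{th2}}
The operation $\phi\mapsto\phi^\sharp$ is monotone, subadditive and positively homogeneous. It commutes with dilations, and $\phi^\sharp=(\phi_+)^\sharp$. We use the functions $\omega_b$ and $\phi_\kappa$ of Proposition \ref{explicit}.

\smallskip$(i)$ The function $M_n\Re(1/z)$ is a majorant of $\varphi_n$. Hence $\En\le\inf_y(ry+M_n/y)=2\sqrt{rM_n}$. Conversely, let $\varphi_n(b)>0$. For $y\le b$, the monotonicity of $k_n$ gives
\[
ry+\varphi_n^\sharp(y)\ge\tfrac12\log k_n(y)\ge rb+\varphi_n(b)\ge2\sqrt{rb\varphi_n(b)}.
\]
For $y>b$, we have $\varphi_n^\sharp(y)\ge\varphi_n(b)\omega_b(y)\ge2b\varphi_n(b)/(\pi y)$, so that $ry+\varphi_n^\sharp(y)\ge\sqrt{8rb\varphi_n(b)/\pi}$. Now take the supremum over $b$.

\smallskip$(ii)$ Put $\chi_n(u):=2\varphi_n(uy_n)_+/\ell$. This function is nonincreasing, is at most one, and vanishes for $u>1$. By assumption it tends to $1-u^\kappa$ for $0<u<1$. We claim that $\chi_n^\sharp/\phi_\kappa^\sharp\to1$ uniformly on $(0,\infty)$.

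If $\kappa<\infty$, the limit is continuous, so $|\chi_n-\phi_\kappa|\le o(1)\I_{(0,1]}$. Hence $|\chi_n^\sharp-\phi_\kappa^\sharp|\le o(1)\omega_1$. The claim follows, because $\phi_\kappa^\sharp\ge\omega_{1/2}/2$ and $\omega_1/\omega_{1/2}$ is bounded on $(0,\infty)$. If $\kappa=\infty$, then for each $b<1$ we eventually have $b\,\omega_b\le\chi_n^\sharp\le\omega_1$. The claim follows again, since $\omega_b/\omega_1\to1$ uniformly as $b\uparrow1$.

With $\vartheta_n:=2ry_n/\ell\to0$, we obtain
\[
\En\sim\frac\ell2\inf_{u>0}\{\vartheta_nu+\phi_\kappa^\sharp(u)\}.
\]
The function $\phi_\kappa^\sharp$ is bounded away from zero on bounded sets, and $u\phi_\kappa^\sharp(u)\to2d_\kappa/\pi$ as $u\to\infty$. The infimum is therefore equivalent to $2\sqrt{2d_\kappa\vartheta_n/\pi}$, which gives the result.

\smallskip$(iii)$ First consider $\phi(y)=m-cy=m(1-cy/m)$, with $m>0$ and $c>r$. By Proposition \ref{explicit}, $ry+\phi^\sharp(y)$ equals $m-(c-r)y$, and so decreases, up to $y=2m/(\pi c)$. At $y=2m/(\pi c\sin\theta)$ with $0<\theta\le\pi/2$, it equals
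\[
\frac{2m}\pi\Big(\theta+\frac{\cos\theta-z_0}{\sin\theta}\Big),\qquad z_0:=1-\frac rc.
\]
The bracket has derivative $\cos\theta\,(z_0-\cos\theta)/\sin^2\theta$. Hence the infimum is $(2m/\pi)\arccos z_0$.

Now let $c:=r+a/(2p)$, so that $z_0=1/(1+2p|\tau_1|)$. For each small $\epsilon>0$ there is an $m_\epsilon$ such that
\[
\ell/2-m_\epsilon-(c+\epsilon)y\le\varphi_n(y)\le\ell/2+m_\epsilon-(c-\epsilon)y\quad\text{for all }n\text{ and }y.
\]
Apply the preceding computation to both bounds, and let $n\to\infty$ and then $\epsilon\downarrow0$.\qed

\subsection{Proof of Theorem \ref{th3}}
The cdf's of Section \ref{lower} satisfy $d(F_0,F_1)\ge\varepsilon$, as is seen by letting $x\to\infty$. This proves the converse statement.

For the direct statement, work on $\Omega_n$, so that $F\in\mathcal C_n$. Take $F^*\in\mathcal C_n$, put $\Delta:=\Lambda^*-\Lambda$, and use the nodes for $s:=re^{-\eta}$. If there are none, then $e^{\En}\lesssim\ell$, and the trivial bound $|\Delta(y)|\lesssim y$ suffices. So assume that $T\ne\emptyset$. Step 1 of Section \ref{upper} and (\ref{length}) give
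\begin{equation}\label{alphas}
|\alpha^*-\alpha|\lesssim\ell^8e^{-\En}.
\end{equation}
Let $B^\circ:=B_{T\setminus\{t_N\}}$. For $y\ge t_N$ we have $B(y)\le B^\circ(y)\le B^\circ(y+1)\le(2y+1)B(y+1)$. Hence, by (\ref{key}),
\begin{equation}\label{Bcirc}
e^{-sy}B^\circ(y)\lesssim\ell^2e^{-\En}\quad\text{for }t_N\le y\le2\ell/r.
\end{equation}
By (\ref{local}), $Y_n(t_N)^{-1/2}\le2e^{-st_N}B^\circ(t_N)$. So (\ref{band}) and (\ref{Bcirc}) yield $|\Delta|\lesssim\ell^4e^{-\En}$ on $[0,t_N]$.

To go beyond $t_N$, consider the increment $q(z):=\Delta(z)-\Delta(ze^{-\eta})$. By (\ref{model}),
\[
q(z)=a'z+e^{-sz}f(z),\qquad a':=(\alpha^*-\alpha)(1-e^{-\eta}),
\]
where $f$ is analytic on $\HH$, continuous on its closure, and bounded by $4L/r$. For $t_N<y\le2\ell/r$, the residue theorem gives
\[
q(y)=e^{-sy}B(y)\Big[\sum_{j=1}^N\frac{e^{st_j}q(t_j)}{B'(t_j)(y-t_j)}+\frac1{2\pi i}\oint\frac{f(z)\,dz}{B(z)(z-y)}+\frac{a'}{2\pi i}\oint\frac{ze^{sz}\,dz}{B(z)(z-y)}\Big],
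\]
where both contours enclose $y$ and the nodes. We bound the three contributions in turn.

By (\ref{band}) and (\ref{deriv}), $|e^{st_j}q(t_j)/B'(t_j)|\le16\ell^2t_j$. Also $t_jB(y)/(y-t_j)\le B^\circ(y)$. The sum thus contributes $\lesssim N\ell^4e^{-\En}\lesssim\ell^6e^{-\En}$.

For the first integral, take the boundary of the half-disc $\{z\in\HH:|z|<2(\Sigma+y)\}$. On it $|B|\ge1/3$ and $|z-y|\ge y$. The integral is $\lesssim1+\Sigma/y\lesssim\ell$, and it contributes $\lesssim\ell^3e^{-\En}$.

For the second integral, take the circle $|z|=y+1$. By (\ref{circle}) and (\ref{alphas}), it contributes at most $|a'|e^s(y+1)^2\lesssim\ell^9e^{-\En}$.

Hence $|q(y)|\lesssim\ell^9e^{-\En}$. Since $t_N>\eta$, at most $\ell^2$ multiplications by $e^{-\eta}$ bring $y$ into $[0,t_N]$. Summing the increments gives $|\Delta|\lesssim\ell^{11}e^{-\En}$ on $[0,2\ell/r]$. Beyond this interval, $|\Delta'|\le|\alpha^*-\alpha|+2Ln^{-2}\lesssim\ell^8e^{-\En}$. This completes the proof.\qed

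\bigskip\noindent\textbf{Conclusion}\smallskip

\noindent The results and their limits can be summarized as follows.
\begin{itemize}
\item One formula, (\ref{En}), gives the minimax risk for the tail index and for the whole tail under every independent censoring distribution.
\item Weighted Nelson-Aalen integrals attain the risk for the tail index. Their weights are computed from the numbers at risk, and no estimate of $p$ or $\tau_1$ is needed.
\item The gain over (\ref{balance}) comes from the structure (\ref{model}), which makes the hazard rate analytic. When $G$ is bounded, the data cannot confirm that this structure persists beyond $x_G$. Regular variation alone would not identify $\gamma_1$ in that case.
\item The powers of $\log n$ are not sharp, and the radius of $I_s$ is chosen for the proof. We make no claim about performance at moderate sample sizes, and we do not obtain a limit distribution.
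\end{itemize}

\section{\textbf{Appendix A}}\label{app}

\begin{proposition}\label{member}
Under (\ref{expansion}), for all large $x_0$, the law of $X/x_0$ given $X>x_0$ belongs to $\mathcal F(1/\gamma_1,r,1)$.
\end{proposition}

\begin{proof}
Choose $x_1$ so large that (\ref{expansion}) holds for $x\ge x_1$ and that $\nu_0(du):=x_1^{-u}\nu(du)$ has norm at most $1/2$. The measure $\nu_1:=\sum_{j\ge1}(-1)^{j-1}\nu_0^{*j}/j$ is carried by $[r,\infty)$ and has norm at most $\log2$. For $y\geq0$,
\[
-\log\overline F(x_1e^y)=\text{const}+y/\gamma_1-\int e^{-uy}\nu_1(du).
\]
For $x_0\ge ex_1$, differentiation gives (\ref{model}) with $\mu(du)=u(x_1/x_0)^u\nu_1(du)$, and $\|\mu\|\le1$.
\end{proof}

\begin{proposition}\label{event}
For $F\in\mathcal F$, let $\Omega_n$ be the event that $F\in\mathcal C_n$ and that $Y_n(y)\ge\mathbf EY_n(y)/4$ for all $y$ with $\mathbf EY_n(y)\ge\ell^2$. Then $\mathbf P(\Omega_n)\ge1-n^{-2}$ for $n\ge n_0(a,r,L)$.
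\end{proposition}

\begin{proof}
For $1\le j\le n$, the process $U_j(y):=\int_0^y\I_{\{Y_n\ge j\}}d(\Lambda_n-\Lambda)$ is a martingale (Andersen et al., 1993, Section IV.1). Its jumps are at most $1/j$. Its predictable variation at $\ell^2$ is $\int_0^{\ell^2}\I_{\{Y_n\ge j\}}\lambda/Y_n\le(a+L)\ell^2/j$.

A martingale started at zero, with jumps bounded by $b$ and predictable variation bounded by $\sigma^2$, reaches $x$ in modulus with probability at most $2\exp\{-x^2/(2bx+2\sigma^2)\}$ (van de Geer, 1995, Lemma 2.1). Hence
\[
\mathbf P\Big(\sup_{y\le\ell^2}|U_j(y)|>\ell^2/\sqrt j\Big)\le2\exp\Big\{-\frac{\ell^2}{2(1+a+L)}\Big\}.
\]
If $Y_n(y)=j\ge1$, then $\Lambda_n(y)-\Lambda(y)=U_j(y)$. So $F\in\mathcal C_n$ outside these $n$ events.

For integers $\lfloor\ell^2\rfloor\le j\le n$, let $x_j:=\sup\{y\ge0:\mathbf EY_n(y)\ge j\}$. By left continuity $\mathbf EY_n(x_j)\ge j$, and Chernoff's bound gives $\mathbf P(Y_n(x_j)<j/2)\le e^{-j/8}$. Outside these events, $\lfloor\mathbf EY_n(y)\rfloor=j$ implies $Y_n(y)\ge Y_n(x_j)\ge j/2\ge\mathbf EY_n(y)/4$. The excluded events have total probability at most $n^{-2}$ for large $n$.
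\end{proof}

\begin{proposition}\label{nodes}
Let $\ell\ge3$ and $s\in[\eta,\ell]$. The search defining the nodes stops. If its result is not empty, then
\[
t_N\le\ell/s\le\ell^2,\qquad\Sigma\le2\ell t_N,\qquad N\le\ell(1+3\log_2\ell).
\]
\end{proposition}

\begin{proof}
Throughout the search $\Pi\ge1$, so all points lie in $(\eta,\log Z_{n:n}]$. This set is covered by finitely many intervals $(x,2x]$. For $t<t'$ in one such interval, $(t'-t)/(t'+t)\le1/3$. Hence $q$ points in it contribute a factor at most $n^{q/2}3^{-q(q-1)/2}$ to $\Pi$, and this is bounded in $q$. So $\Pi$ is bounded and the search stops.

The second inequality in (\ref{local}) gives $\sqrt n\,e^{-st_N}\ge1/2$, whence $t_N\le\ell/s$. It also shows that if $(x,2x]$ contains $q$ nodes, then $3^{q-1}\le2\sqrt n$, whence $q\le\ell$. Summing over the intervals $(2^{-i-1}t_N,2^{-i}t_N]$ gives the other two bounds.
\end{proof}

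\begin{proposition}\label{propD}
Let $0<t_1<\dots<t_N$ with $N\ge1$, and let $D(x):=\sum_je^{xt_j}/B'(t_j)$.

\noindent$(i)$ For $x\le0$, we have $|D(x)|\le4\Sigma$.

\noindent$(ii)$ The function $D$ is positive and nondecreasing on $[0,\infty)$. For each $x>0$ there is a $y$ such that
\[
t_N<y\le\max\big\{2t_N,\sqrt{3\Sigma/x}\big\}\quad\text{and}\quad D(x)\ge\frac{y}{5(xy+2)}\,\frac{e^{xy}}{B(y)}.
\]
\end{proposition}

\begin{proof}
We have $D(x)=(2\pi i)^{-1}\oint e^{xz}B(z)^{-1}dz$ for any contour enclosing the points $t_j$. For $(i)$, take the boundary of $\{z\in\HH:|z|<2\Sigma\}$ and use (\ref{circle}). This gives $|D(x)|\le(2+3\pi)\Sigma/\pi\le4\Sigma$.

For $(ii)$, note that $D(x)$ is the coefficient of $z^{-1}$ in the Laurent expansion of
\[
\Psi(z):=\frac{e^{xz}}{B(z)}=e^{xz}\prod_j\frac{1+t_j/z}{1-t_j/z},\qquad|z|>t_N.
\]
The product has positive coefficients in powers of $1/z$. This proves positivity and monotonicity.

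For $y>t_N$, put $q_j:=t_j/y$. Then $\Psi(y\zeta)/\Psi(y)=\mathbf E\zeta^W$ for $|\zeta|=1$, where $W:=P-\sum_j(\xi_j+\xi_j')$ has independent terms. Here $P$ is Poisson with mean $xy$, $\xi_j$ is Bernoulli with mean $q_j/(1+q_j)$, and $\xi_j'$ is geometric on $\{0,1,\dots\}$ with mean $q_j/(1-q_j)$. Therefore
\[
D(x)=y\,\Psi(y)\,\mathbf P(W=-1).
\]
The mean $\mathbf EW=xy-\sum_j2q_j/(1-q_j^2)$ is continuous in $y$ and goes from $-\infty$ to $+\infty$. Choose $y$ so that $\mathbf EW=-1$. If $y>2t_N$, this equation gives $xy\le8\Sigma/(3y)$, which proves the bound on $y$.

The means of all the $\xi_j$ and $\xi_j'$ add up to $xy+1$. Since $\operatorname{Var}\xi_j\le\mathbf E\xi_j$ and $\operatorname{Var}\xi_j'=\mathbf E\xi_j'+(\mathbf E\xi_j')^2$,
\[
\operatorname{Var}W\le xy+(xy+1)+(xy+1)^2=(xy+2)^2-2.
\]
The mass function $p_W$ is log-concave on $\mathbb Z$, as a convolution of log-concave mass functions. Jensen's inequality gives $\log p_W(-1)\ge\mathbf E\log p_W(W)$. The right side is minus the differential entropy of $W$ plus an independent uniform variable on $[0,1]$. As the normal law maximizes entropy for a given variance,
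\[
p_W(-1)\ge\{2\pi e(\operatorname{Var}W+1/12)\}^{-1/2}\ge\frac1{5(xy+2)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{explicit}
For $b,y>0$, put $\omega_b(y):=\frac2\pi\arcsin\min(1,b/y)$. Let $\phi_\infty:=\I_{(0,1]}$, and let $\phi_\kappa(y):=(1-y^\kappa)_+$ for $1\le\kappa<\infty$. Then $(\I_{(0,b]})^\sharp=\omega_b$. For $\kappa<\infty$,
\[
\phi_\kappa^\sharp(y)=\int_0^{b_\kappa}\omega_t(y)\,d\big((t/b_\kappa)^\kappa\big),
\]
and this equals $\phi_\kappa(y)$ for $y\le b_\kappa$. Consequently $y\phi_\kappa^\sharp(y)\to2d_\kappa/\pi$ as $y\to\infty$, for all $\kappa\in[1,\infty]$. Moreover $b_1=2/\pi$, and
\[
\phi_1^\sharp\Big(\frac2{\pi\sin\theta}\Big)=\frac2\pi\Big(\theta-\frac{1-\cos\theta}{\sin\theta}\Big),\qquad0<\theta\le\pi/2.
\]
\end{proposition}

\begin{proof}
The map $z\mapsto\sqrt{z^2-b^2}$ sends $\HH\setminus(0,b]$ conformally onto $\HH$, and the two sides of the slit onto the segment from $-ib$ to $ib$. Hence $\omega_b$ is the restriction to $(0,\infty)$ of the harmonic measure of the slit, extended by the value $1$ on the slit. This extension is continuous and superharmonic on $\HH$. It tends to zero at infinity and at each nonzero point of the imaginary axis.

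Let $v$ be a mixture of the extended functions $\omega_t$, $0<t\le b$. It is bounded, continuous and superharmonic on $\HH$, and harmonic off $(0,b]$. Suppose that $v'$ is nonnegative and superharmonic, with $v'\ge v$ on $(0,b]$. Then $v'-v$ is superharmonic and bounded below on $\HH\setminus(0,b]$. Its lower limit is nonnegative at every boundary point except possibly the origin. By the extended minimum principle, $v'\ge v$ everywhere. So if $v$ is a majorant of $\phi$ and equals $\phi$ on $(0,b]$, then $\phi^\sharp=v$. This proves the first assertion.

For the mixture $v$ in the second assertion,
\[
1-v(y)=\frac2\pi\int_0^{\min(y,b_\kappa)}\arccos(t/y)\,d\big((t/b_\kappa)^\kappa\big)\le\frac{y^\kappa}{b_\kappa^\kappa}\,\frac2\pi\int_0^1\frac{u^\kappa\,du}{\sqrt{1-u^2}}=y^\kappa,
\]
with equality for $y\le b_\kappa$. Hence $\phi_\kappa^\sharp=v$. The limit follows from $y\omega_t(y)\to2t/\pi$ by dominated convergence. The last formula is obtained by integrating $\arcsin(t/y)$ over $(0,b_1)$.
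\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Armitage, D.H. and Gardiner, S.J. (2001). \emph{Classical Potential Theory}. Springer.

Batenkov, D., Demanet, L. and Mhaskar, H.N. (2019). Stable soft extrapolation of entire functions. \emph{Inverse Problems} 35, 015011.

Beirlant, J., Bardoutsos, A., de Wet, T. and Gijbels, I. (2016). Bias reduced tail estimation for censored Pareto type distributions. \emph{Statist. Probab. Lett.} 109, 78--88.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. \emph{Extremes} 10, 151--174.

Beirlant, J., Maribe, G. and Verster, A. (2018). Penalized bias reduction in extreme value estimation for censored Pareto-type data, and long-tailed insurance applications. \emph{Insurance Math. Econom.} 78, 114--122.

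Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.

Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

Duren, P.L. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Escobar-Bach, M. and Van Keilegom, I. (2019). Non-parametric cure rate estimation under insufficient follow-up by using extremes. \emph{J. R. Stat. Soc. Ser. B} 81, 861--880.

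Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.} 6, 135--170.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. \emph{Sankhya A}.

Necir, A., Guesmia, N.E. and Meraghni, D. (2025). Weighted estimation of the tail index under right censorship: a unified approach based on Kaplan-Meier and Nelson-Aalen integrals. arXiv:2508.09289.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

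Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Saff, E.B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

Tanaka, K. and Sugihara, M. (2019). Design of accurate formulas for approximating functions in weighted Hardy spaces by discrete energy minimization. \emph{IMA J. Numer. Anal.} 39, 1957--1984.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Ann. Statist.} 23, 1779--1801.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17, 337--358.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

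}
\end{document}
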